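# THE EXACT ORDER OF SHEARLET APPROXIMATION FOR INDIVIDUAL FUNCTIONS WITH EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how well band-limited shearlets approximate a given function with an edge. Let $f$ be compactly supported and piecewise $C^2$, with a jump $g\not\equiv0$ across a closed chord-arc curve of finite total curvature. If $f_N^S$ retains the $N$ largest coefficients of $f$ in a smooth Parseval frame of shearlets, then, for every $N$,

$$\|f-f_N^S\|_2^2\asymp N^{-2}\Big(1+\sum_{N^{2/3}\le 2^n\le N}\int|\Delta_n(g\kappa)|^{2/3}\,ds\Big)^3 .$$

Here $\kappa$ is the curvature measure and the $\Delta_n$ are Littlewood–Paley operators along the curve. Thus the error is always $o(N^{-2}(\log N)^2)$, and it is $O(N^{-2})$ precisely when the sum stays bounded. Every order $N^{-2}(\log N)^\alpha$, $0\le\alpha<2$, occurs for some $C^2$ edge. If the edge is $C^2$, the sum tends to zero, and an irrationality condition holds, then $N^2\|f-f_N^S\|_2^2$ is asymptotic to a positive continuous periodic function of $\log N$. This applies to all real analytic edges.

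**Key words.** curvature, Littlewood–Paley theory, nonlinear approximation, shearlets, sparse representation

**AMS subject classifications.** 41A25, 42C15, 42C40

## 1. Introduction

The cost of representing an image is largely the cost of representing its edges. The standard model is a function of two variables that is $C^2$ on both sides of a $C^2$ curve. On this class, $N$ wavelets give a squared error of order $N^{-1}$. Donoho [2] showed that no dictionary searched to polynomial depth gives a worst-case power better than $N^{-2}$.

Candès and Donoho [1] came within a logarithm of this benchmark with curvelets. Guo and Labate [5] did the same with shearlets, proving that

$$\|f-f_N^S\|_2^2\le C\,N^{-2}(\log N)^3. \tag{1.1}$$

Kutyniok and Lim extended (1.1) to compactly supported shearlets [8] and to piecewise $C^2$ edges [9]. The smallest logarithm that we know of in this literature is in their later paper [10, Corollary 4.4], which gives $N^{-2}(\log N)^2$ for compactly supported shearlets. In the other direction, Schäfer [13] obtained a lower bound of order $N^{-2}$ for the curvelet approximation of a particular function with a curved edge.

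These results do not tell us what the error is for a given $f$, or which feature of the edge produces a logarithm. Our goal is to answer both questions. We replace (1.1) by a two-sided estimate that holds for each $N$ and each function with a nonzero jump. The edge need only be a chord-arc curve of finite total curvature, so corners and arbitrary convex bodies are admitted. The estimate shows that the loss over $N^{-2}$ is determined by the product of jump and curvature at the frequencies between $N^{2/3}$ and $N$. Under further assumptions on the edge, we obtain an asymptotic formula.

Several of our tools come from earlier work. The reduction of shearlet coefficients to boundary integrals is used in [6], and their dependence on curvature at a fixed point is studied in [11]. The almost orthogonality in Lemma 1.7 is a simple case of that for parabolic molecules [4]. Our decomposition of the curvature into atoms follows Frazier and Jawerth [3]. A different functional of jump and curvature appears in the work of Mirebeau and Cohen [12], motivated by adaptive triangulations.

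### 1.1. Notation

Points $x$ are column vectors, frequencies $\xi$ are row vectors, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. We put $\langle x\rangle=1+|x|$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on the fixed windows and on the parameter $A$ of Section 1.3.

### 1.2. Shearlets

We use the generator $\hat\psi(\xi)=\hat\psi_1(\xi_1)\hat\psi_2(\xi_2/\xi_1)$ of [5]. Its factors are smooth, are supported in $\{\frac1{16}\le|x|\le\frac12\}$ and $[-1,1]$ respectively, and satisfy

$$\sum_{j\ge0}|\hat\psi_1(4^{-j}x)|^2=1\quad(|x|\ge\tfrac18),\qquad \sum_{\ell\in\mathbb Z}|\hat\psi_2(x+\ell)|^2=1 .$$

For $d\in\{1,2\}$, $j\ge0$ and $|\ell|\le2^j$, define $M=M^d_{j,\ell}$ by

$$M^1_{j,\ell}x=(4^jx_1+\ell2^jx_2,\ 2^jx_2)^T,\qquad M^2_{j,\ell}x=(4^jx_2+\ell2^jx_1,\ 2^jx_1)^T.$$

If $e$ is the unit vector along the first row of $M$, then

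$$|Mx|\asymp4^j|x\cdot e|+2^j|x|. \tag{1.2}$$

A **molecule** with parameters $(d,j,\ell)$ and center $x_T$ is a function

$$T(x)=2^{3j/2}\tau(M(x-x_T)),$$

where $\hat\tau$ is supported in $\{\frac1{16}\le|\eta_1|\le2,\ |\eta_2|\le1\}$ and lies in a fixed bounded subset of $C^\infty$. On the support of $\hat T$ we have $|\xi|\asymp4^j$, and $\xi/|\xi|$ is within $O(2^{-j})$ of $\pm e$. Hence this support meets those of molecules with only boundedly many other parameters. For these, (1.2) gives $|M'x|\asymp|Mx|$. We call this the *overlap property*.

To join the two cones smoothly, choose $\hat\phi\in C_0^\infty((-\frac12,\frac12)^2)$ without zeros on $[-\frac18,\frac18]^2$, and put

$$W(\xi)=|\hat\phi(\xi)|^2+\sum_{d,j,\ell}|\hat\psi(\xi M^{-1})|^2\asymp1.$$

The **shearlets** $\psi_\mu$ are the images of the functions

$$\phi(x-k),\qquad 2^{3j/2}\psi(M^d_{j,\ell}x-k),\qquad k\in\mathbb Z^2,$$

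under the Fourier multiplier $W^{-1/2}$. We call those of the first kind *coarse*. Since $\hat\phi$ and $\hat\psi$ are supported in a unit square, the shearlets form a Parseval frame of $L^2(\mathbb R^2)$. By the overlap property, the non-coarse ones are molecules with centers $x_\mu=M^{-1}k$.

If $j\ge3$ and $|\ell|\le2^j-3$, then $W=1$ on the relevant support, so $\psi_\mu$ is exactly the function used in [5]. Another way of joining the cones smoothly is given in [7].

### 1.3. Main results

Let $B\subset[0,1]^2$ be the interior of a Jordan curve with positively oriented arclength parametrization $\gamma:\mathbb T\to\mathbb R^2$, where $\mathbb T$ is a circle of length $|\mathbb T|$. Suppose that $\gamma'=(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ has locally bounded variation and jumps of modulus less than $\pi$. The **curvature** is the measure $\kappa=d\vartheta$ on $\mathbb T$. We require

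$$A^{-1}\le|\mathbb T|\le A,\qquad|\kappa|(\mathbb T)\le A,\qquad \operatorname{dist}(s,s')\le A\,|\gamma(s)-\gamma(s')|. \tag{1.3}$$

The class $\mathcal K(A)$ consists of the functions $f=f_0+f_1\chi_B$, where $B$ is as above and $f_0,f_1\in C^2(\mathbb R^2)$ are supported in $[0,1]^2$ with $\|f_i\|_{C^2}\le1$. For suitable $A$, it contains the star-shaped model of [5] with radius functions bounded below by a given positive number. It also admits all convex $B$ containing a disc of a given radius.

The **jump** of $f$ is $g=f_1\circ\gamma$, and we put $\omega=g\kappa$. Fix an even Schwartz function $\varphi$ with $\operatorname{supp}\hat\varphi\subset\{\frac12\le|\xi|\le2\}$ and $\sum_{n\in\mathbb Z}\hat\varphi(2^{-n}\xi)=1$ for $\xi\neq0$. Regarding $\omega$ as a periodic measure, define

$$\Delta_n\omega(s)=\int_{\mathbb R}2^n\varphi(2^n(s-s'))\,d\omega(s'),\qquad 
\Lambda_f(X)=1+\sum_{X^{2/3}\le2^n\le X}\int_{\mathbb T}|\Delta_n\omega|^{2/3}ds\quad(X>0).$$

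Let $c_\mu=\langle f,\psi_\mu\rangle$, and let $|c|_{(N)}$ be the $N$-th largest of the $|c_\mu|$. Let $f_N^S$ be the sum of the terms $c_\mu\psi_\mu$ with the $N$ largest coefficients, ties being broken arbitrarily.

**Theorem 1.1.** *Let $f\in\mathcal K(A)$ and $\max|g|\ge1/A$. Then, for all $N\ge1$,*

$$|c|_{(N)}\asymp N^{-3/2}\Lambda_f(N)^{3/2}.$$

**Theorem 1.2.** *Under the same assumptions, for all $N\ge1$,*

$$\|f-f_N^S\|_2^2\asymp N^{-2}\Lambda_f(N)^3 .$$

*The lower bound persists if $f_N^S$ is replaced by the sum of any $N$ of the terms $c_\mu\psi_\mu$. The upper bounds in both theorems hold without the assumption on $g$.*

**Corollary 1.3.** *(i) Uniformly on $\mathcal K(A)$, $\|f-f_N^S\|_2^2\lesssim N^{-2}(\log N)^2$ for $N\ge2$. For each $f\in\mathcal K(A)$, the error is $o(N^{-2}(\log N)^2)$.*

*(ii) If $f\in\mathcal K(A)$ and $g\not\equiv0$, the error is $O(N^{-2})$ if and only if $\Lambda_f$ is bounded. This holds, for example, if $\kappa$ has a density with modulus of continuity $O(|\log h|^{-3/2})$.*

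*(iii) For each $0\le\alpha<2$ there is a convex $B$ with $C^2$ boundary such that $f=\chi_B$ has error $\asymp N^{-2}(\log N)^\alpha$ for $N\ge2$.*

Our last result concerns the leading term. Let $\gamma\in C^2$. Near $\gamma(s)$, write the edge as $x_1=E(x_2)$ if $|\gamma_1'(s)|<|\gamma_2'(s)|$, and as $x_2=E(x_1)$ otherwise. Let $q(s)$ be the value of $E''$ at that point. Put

$$F_q(u,v)=\int_{y_1<u+vy_2+qy_2^2/2}\overline{\psi(y)}\,dy,$$

$$D(\lambda)=\int_{\mathbb T}\big|\{(u,v)\in\mathbb R^2:|g(s)F_{q(s)}(u,v)|>\lambda\}\big|\,\max(|\gamma_1'|,|\gamma_2'|)\,ds,$$

$$R(\epsilon)=\#\{\mu:|c_\mu|>\epsilon\},\qquad R_0(\epsilon)=\sum_{j\in\mathbb Z}2^jD(2^{3j/2}\epsilon).$$

**Theorem 1.4.** *Let $f\in\mathcal K(A)$, with $g\not\equiv0$ and $\gamma\in C^2$. Suppose that $\Lambda_f(X)\to1$ as $X\to\infty$ and that $q(s)$ is irrational for almost every $s$. Then $R(\epsilon)\sim R_0(\epsilon)$ as $\epsilon\to0$. Moreover, there are positive continuous functions $P,Q$ of period one, depending on $f$, such that*

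$$|c|_{(N)}\sim R_0^{-1}(N)=P(\log_2N)\,N^{-3/2},\qquad \|f-f_N^S\|_2^2\sim Q(\log_2N)\,N^{-2}.$$

Every real analytic edge satisfies the hypotheses on $\Lambda_f$ and $q$. Indeed, $\omega$ is then Lipschitz, and $q$ is piecewise analytic and constant on no arc, since the edge is neither a line nor a parabola.

### 1.4. Analysis of the shearlet coefficients

Throughout, $p_0=\frac35$ and $p_1=\frac45$. We measure the sparsity of a sequence $a$ at level $\epsilon$ by

$$S_\epsilon(a)=\sum_\mu\theta(|a_\mu|/\epsilon),\qquad\theta(x)=\min(x^{p_0},x^{p_1}).$$

Since $\theta$ is increasing and concave with $\theta(0)=0$, the functional $S_\epsilon$ is subadditive. Also,

$$\#\{\mu:|a_\mu|>\epsilon\}+\epsilon^{-2}\sum_{|a_\mu|\le\epsilon}|a_\mu|^2\le S_\epsilon(a). \tag{1.4}$$

The next two theorems are proved in Section 2.

**Theorem 1.5.** *If $f\in\mathcal K(A)$, $X>0$ and $\epsilon=X^{-3/2}$, then $S_\epsilon(c)\lesssim X\Lambda_f(X)$.*

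**Theorem 1.6.** *If in addition $\max|g|\ge1/A$ and $X\ge1$, then $S_\epsilon(c)\gtrsim X\Lambda_f(X)$.*

Call a family of molecules **separated** if, for each $(d,j,\ell)$, every unit disc contains boundedly many of the points $Mx_T$ of its members with these parameters, counted with multiplicity.

**Lemma 1.7.** *Let $\{T\}$ be a separated family or the shearlet frame itself. Then $\sup_\mu\sum_T|\langle\psi_\mu,T\rangle|^p\lesssim1$ for $p=p_0,p_1$. Consequently, $S_\epsilon(\{\langle f,T\rangle\})\lesssim S_\epsilon(c)$.*

**Proof.** Take $M=I$ for coarse elements. By the overlap property, only boundedly many parameter triples interact with $\psi_\mu$, and for these

$$|\langle\psi_\mu,T\rangle|\lesssim\langle M(x_T-x_\mu)\rangle^{-20}. \tag{1.5}$$

Summation proves the first claim. For the second, use $\langle f,T\rangle=\sum_\mu c_\mu\langle\psi_\mu,T\rangle$, subadditivity, and $\theta(xy)\le(x^{p_0}+x^{p_1})\theta(y)$. □

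Write $\Lambda=\Lambda_f$. Since $\|\Delta_n\omega\|_1\lesssim1$, each term in its definition is $O(1)$. Hence

$$|\Lambda(\lambda X)-\Lambda(X)|\lesssim1+|\log\lambda|. \tag{1.6}$$

As $\Lambda\ge1$, the same bound holds for the ratio of the two values.

**Proof of Theorem 1.1.** By (1.4) and Theorem 1.5, $R(X^{-3/2})\lesssim X\Lambda(X)$.

For the converse, let $X\ge1$, $\epsilon=X^{-3/2}$ and $\lambda>1$. Apply Theorem 1.5 at $\lambda X$ and at $X/\lambda$. The coefficients with $|c_\mu|\le\lambda^{-3/2}\epsilon$ or $|c_\mu|>\lambda^{3/2}\epsilon$ contribute to $S_\epsilon(c)$ at most

$$\lambda^{-6/5}S_{\lambda^{-3/2}\epsilon}(c)+\lambda^{9/10}S_{\lambda^{3/2}\epsilon}(c)\lesssim\lambda^{-1/10}(1+\log\lambda)X\Lambda(X).$$

For a large fixed $\lambda$, Theorem 1.6 shows that the other coefficients contribute $\gtrsim X\Lambda(X)$. Each of them contributes at most $\lambda^{9/10}$. Therefore, for a constant $X_0$,

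$$R(X^{-3/2})\asymp X\Lambda(X),\qquad X\ge X_0. \tag{1.7}$$

Put $Y=N/\Lambda(N)$. By (1.6), $Y\gtrsim1$ and $|\Lambda(Y)-\Lambda(N)|\lesssim1+\log\Lambda(N)$. Thus $Y\Lambda(Y)\asymp N$. For a large constant $\lambda$ we get $R((Y/\lambda)^{-3/2})<N\le R((\lambda Y)^{-3/2})$, so $|c|_{(N)}\asymp Y^{-3/2}$. The upper bound used only Theorem 1.5. □

**Proof of Theorem 1.2.** With the same $Y$, put $\epsilon=Y^{-3/2}$. Then $S_\epsilon(c)\lesssim N$ and $N\epsilon^2=N^{-2}\Lambda(N)^3$. Synthesis in a Parseval frame is a contraction, and the discarded coefficients are $O(\epsilon)$. Hence $\|f-f_N^S\|_2^2\lesssim\epsilon^2S_\epsilon(c)\lesssim N\epsilon^2$.

Now let $h=\sum_{\mu\in\mathcal N}c_\mu\psi_\mu$, where $\#\mathcal N\le N$. By Lemma 1.7,

$$\sum_\mu|\langle h,\psi_\mu\rangle/\epsilon|^{p_0}\lesssim\sum_{\mu\in\mathcal N}|c_\mu/\epsilon|^{p_0}\le N+S_\epsilon(c)\lesssim N.$$

Put $\epsilon'=\lambda^{-3/2}\epsilon$. At most $C\lambda^{9/10}N$ coefficients of $h$ exceed $\epsilon'/2$ in modulus. By (1.7), $R(\epsilon')\gtrsim\lambda N/(1+\log\lambda)$ for large $\lambda$. So, for a large fixed $\lambda$, at least $N$ coefficients of $f-h$ have modulus at least $\epsilon'/2$. Parseval's identity gives $\|f-h\|_2^2\gtrsim N\epsilon^2$. □

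**Proof of Corollary 1.3.** The square function $G=(\sum_{n\ge0}|\Delta_n\omega|^2)^{1/2}$ satisfies the classical weak type estimate $|\{G>\lambda\}|\lesssim|\omega|(\mathbb T)/\lambda$ (see [14]; measures are handled by mollification). Hence $\int_{\mathbb T}G^{2/3}\lesssim1$. By Hölder's inequality,

$$\Lambda(N)-1\lesssim(\log N)^{2/3}\int_{\mathbb T}\Big(\sum_{2^n\ge N^{2/3}}|\Delta_n\omega|^2\Big)^{1/3}ds.$$

The integral is uniformly bounded, and it tends to zero by dominated convergence. This proves (i).

The equivalence in (ii) is Theorem 1.2, with $A$ enlarged if necessary. The stated modulus of continuity gives $\|\Delta_n\omega\|_\infty=O(n^{-3/2})$, so $\Lambda$ is bounded. Part (iii) is proved in Appendix A. □

## 2. Proofs

Reflection in the diagonal exchanges the two cones and preserves both $\mathcal K(A)$ and $\Lambda_f$. We therefore carry out the computations for $d=1$.

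To treat corners, complete the graph of $\vartheta$ by vertical segments at its jumps, and parametrize it by $t$ so that $dt=ds+|d\vartheta|$. Then $s$ and $\vartheta$ are Lipschitz functions of $t$. The images of $d\vartheta$ and $dt$ on $\mathbb T$ are $\kappa$ and $ds+|\kappa|$. A dot denotes $d/dt$, and we identify arcs of $\mathbb T$ with their preimages.

For a molecule $T$, put

$$m=m_\ell(t)=2^j\cos\vartheta+\ell\sin\vartheta,\qquad z=M(\gamma-x_T).$$

The number $m$ measures the angle between the molecule and the edge in units of $2^{-j}$. We have

$$dz=2^j(m,\sin\vartheta)^T\,ds,\qquad|m|\le2^{j+1},\qquad|dm|\le2^{j+1}|d\vartheta|, \tag{2.1}$$

$$\#\{\ell:|m_\ell(t)|\le L\}\lesssim L\qquad(L\ge1). \tag{2.2}$$

Indeed, the $m_\ell(t)$ are $\frac14$-separated if $|\sin\vartheta|\ge\frac14$. Otherwise they all have modulus at least $2^{j-1}$.

### 2.1. Proof of Theorem 1.5

We first isolate the part of a coefficient that depends on curvature. Fix a smooth function $\rho$ with $\rho(m)=1/m$ for $|m|\ge1$. For a molecule with generator $\tau$, let $\Phi=\partial_1^{-2}\bar\tau$. This and all further antiderivatives in the first variable are Schwartz functions, because $\hat\tau$ vanishes near $\eta_1=0$.

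**Proposition 2.1.** *Let $h=\partial_1^2f_0+\chi_B\partial_1^2f_1$ and $b(T)=2^{-5j/2}\int h(x)\Phi(M(x-x_T))\,dx$. Then*

$$\langle f,T\rangle=b(T)-2^{-j/2}\int g\,\rho(m)^2\Phi(z)\,d\vartheta+O(2^{-j/2}\mathcal R),\qquad\mathcal R=\int\langle m\rangle^{-3}\langle z\rangle^{-20}dt.$$

**Proof.** Since $\bar T=2^{-5j/2}\partial_{x_1}^2[\Phi(M(x-x_T))]$, Green's formula gives

$$2^{j/2}(\langle f,T\rangle-b(T))=\int g\sin\vartheta\,\partial_1\Phi(z)\,ds-\int4^{-j}\partial_1f_1(\gamma)\sin\vartheta\,\Phi(z)\,ds. \tag{2.3}$$

Let $\Psi$ be obtained from $\Phi$ by boundedly many applications of $\partial_1^{\pm1}$ and $\partial_2$, and let $G$ be Lipschitz and periodic in $t$. Write $\rho$ for $\rho(m)$. Integrating $G\rho\,d[\Psi(z)]$ by parts and using (2.1), we find

$$\int G\,\partial_1\Psi\,ds=-2^{-j}\int\Psi\,d(G\rho)-\int G\rho\sin\vartheta\,\partial_2\Psi\,ds+\int G(1-m\rho)\,\partial_1\Psi\,ds. \tag{2.4}$$

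The last integrand vanishes unless $|m|\le1$. Applying (2.4) to $\partial_1^{-1}\Psi$ gives

$$\Big|\int G\,\Psi(z)\,ds\Big|\lesssim\int\langle m\rangle^{-1}\langle z\rangle^{-20}\Big(|G|\,ds+2^{-j}|dG|+\langle m\rangle^{-1}|G|\,|d\vartheta|\Big). \tag{2.5}$$

Call $G$ *negligible* if $|G|+2^{-j}|\dot G|\lesssim\langle m\rangle^{-2}$. In that case (2.5) is $O(\mathcal R)$. Since $\langle m\rangle\lesssim2^j$, this disposes of the last integral in (2.3).

Put $\tilde\rho=\rho\sin\vartheta$. Direct differentiation gives

$$d\tilde\rho=2^jm^{-2}\,d\vartheta\qquad\text{where }|m|>1,$$

and $|d\tilde\rho|\lesssim2^j\langle m\rangle^{-2}dt$ everywhere. By (2.4), the first integral in (2.3) therefore equals

$$-\int g\rho^2\Phi\,d\vartheta-\int2^{-j}g'\tilde\rho\,\Phi\,ds-\int g\tilde\rho\sin\vartheta\,\partial_2\Phi\,ds+O(\mathcal R).$$

The function $g'=\nabla f_1(\gamma)\cdot(\cos\vartheta,\sin\vartheta)$ is Lipschitz in $t$, so $2^{-j}g'\tilde\rho$ is negligible.

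To the third integral apply (2.4) once more, with $\Psi=\partial_1^{-1}\partial_2\Phi$. All resulting terms are $O(\mathcal R)$, because $2^{-j}|d(g\tilde\rho^2)|\lesssim\langle m\rangle^{-3}dt$ and $g\tilde\rho^2\sin\vartheta$ is negligible. □

The following lemma takes care of the sum over translations.

**Lemma 2.2.** *Let $\nu$ be a positive measure of mass $\|\nu\|$ on an arc along which $M\gamma$ travels a distance $\lesssim V$, where $V\ge1$. For $p=p_0,p_1$,*

$$\sum_{k\in\mathbb Z^2}\Big(\int\langle M\gamma-k\rangle^{-20}d\nu\Big)^p\lesssim V^{1-p}\|\nu\|^p.$$

**Proof.** Divide the arc into $O(V)$ pieces whose images have diameter at most one. The sum is at most a constant times the sum of the $p$-th powers of their masses. Now apply Hölder's inequality. □

Next we decompose $\omega$. For $n\ge0$, let $\mathcal I_n$ be a partition of $\mathbb T$ into $2^n$ equal closed arcs. Let $I^*$ be the union of $I$ and its neighbors. Choose a smooth partition of unity $\{\chi_I\}_{I\in\mathcal I_n}$ with $\operatorname{supp}\chi_I\subset I^*$ and $|\chi_I^{(r)}|\lesssim2^{nr}$ for $r\le2$.

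Put $a_I=\max_I|\Delta_n\omega|$. The Plancherel–Pólya inequality for functions with spectrum in $[-2^{n+1},2^{n+1}]$ gives

$$2^{-n}\sum_{I\in\mathcal I_n}a_I^p\asymp\int_{\mathbb T}|\Delta_n\omega|^p\,ds\lesssim1,\qquad p_0\le p\le1. \tag{2.6}$$

See [3] for the inequality on the line. The periodic case follows on multiplying by a fixed band-limited Schwartz function with no zeros on a period.

We can write $\Delta_n\omega=2^{-n}\Omega_n'$, where $\Omega_n=\Delta_n\omega*2^n\tilde\varphi(2^n\cdot)$ for a fixed Schwartz function $\tilde\varphi$. Set

$$w_I=2^{-n}(\chi_I\Omega_n)',\qquad\alpha_I=\max_{I^*}\big(|\Omega_n|+2^{-n}|\Omega_n'|+4^{-n}|\Omega_n''|\big).$$

Then $|w_I|+2^{-n}|w_I'|\lesssim\alpha_I\lesssim\sum_{I'\in\mathcal I_n}\langle2^n\operatorname{dist}(I,I')\rangle^{-20}a_{I'}$. So (2.6) also holds with $\alpha_I$ in place of $a_I$. When tested against continuous functions,

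$$\omega=\omega_j+\sum_{n>j}\sum_{I\in\mathcal I_n}w_I, \tag{2.7}$$

where $\omega_j=\omega*2^j\varphi_0(2^j\cdot)$ and $\hat\varphi_0=1-\sum_{n\ge1}\hat\varphi(2^{-n}\cdot)$.

For $J\in\mathcal I_j$, define

$$K_J=1+2^j\int_{\mathbb T}\langle2^j\operatorname{dist}(s,J)\rangle^{-2}d|\kappa|(s).$$

Then $\sum_JK_J\lesssim2^j$, and the $t$-length of $J^*$ is $O(2^{-j}K_J)$. On $J^*$ we have $|\omega_j|+2^{-j}|\omega_j'|\lesssim K_J$, and the oscillation of $m$ is at most $C_0K_J$ for a constant $C_0\ge1$.

Let $m_J$ be the value of $m$ at a fixed point over $J$. Call $J$ *transversal* for $\ell$ if $|m_J|\ge2C_0K_J$. In that case $|m|\asymp|m_J|$ and $|m|\ge1$ on $J^*$.

For $T=\psi_\mu$, put $b_\mu=b(\psi_\mu)$ and

$$r_\mu=2^{-j/2}\sum_{J\in\mathcal I_j}\int_{J^*}\langle m\rangle^{-2}\min\Big(1,\frac{K_J}{\langle m\rangle}\Big)\langle z\rangle^{-20}dt,$$

$$e_{\mu,I}=2^{-j/2}\sum_{J\text{ transversal}}m_J^{-2}\Big|\int\chi_Jw_I\,\Phi(z)\,ds\Big|,\qquad e_\mu=\sum_{n>j}\sum_{I\in\mathcal I_n}e_{\mu,I}.$$

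**Proposition 2.3.** *We have $|c_\mu|\lesssim|b_\mu|+r_\mu+e_\mu$. For $p=p_0,p_1$, for each $j$, and for $I\in\mathcal I_n$ with $n>j$,*

$$\sum_{\ell,k}|b_\mu|^p\lesssim\delta_j\,(2^{4j})^{1-3p/2}, \tag{2.8}$$

$$\sum_{\ell,k}r_\mu^p\lesssim(2^j)^{1-3p/2}, \tag{2.9}$$

$$\sum_{\ell,k}e_{\mu,I}^p\lesssim2^{-n}\alpha_I^p\,(2^{2n-j})^{1-3p/2}\min(1,2^{2j-n})^{1-p}. \tag{2.10}$$

*Here $\delta_j\lesssim1$, and $\delta_j\to0$ for each fixed $f$.*

**Proof.** The remainder in Proposition 2.1 is $O(r_\mu)$. Insert $1=\sum_J\chi_J$ into its main integral. The nontransversal arcs contribute $O(r_\mu)$, since $\langle m\rangle\lesssim K_J$ on them.

On a transversal arc, $|\rho(m)^2-m_J^{-2}|\lesssim K_J|m|^{-3}$. So replacing $\rho(m)^2$ by $m_J^{-2}$ also costs $O(r_\mu)$. This leaves the integrals $m_J^{-2}\int\chi_J\Phi(z)\,d\omega$, into which we substitute (2.7). By (2.5) with $G=\chi_J\omega_j$, the terms containing $\omega_j$ contribute $O(r_\mu)$. This proves the first assertion.

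*Proof of (2.8).* Plancherel's theorem gives

$$\sum_{\ell,k}|b_\mu|^2\lesssim2^{-8j}\int_{|\xi|\asymp4^j}|\hat h|^2.$$

The integral is bounded and tends to zero as $j\to\infty$. The centers form the lattice $4^{-j}\mathbb Z\times2^{-j}\mathbb Z$, so $O(2^{4j})$ indices have $x_\mu\in[-1,2]^2$. Hölder's inequality gives (2.8) for these. For the others, (1.2) gives $|b_\mu|\lesssim(2^j\operatorname{dist}(x_\mu,[0,1]^2))^{-20}$, and their total contribution is $O(2^{-8j})$.

*Proof of (2.9).* Divide $J^*$ into $O(K_J)$ pieces of $t$-length at most $2^{-j}$ and $s$-length at most $2^{-j}/K_J$. On each piece, $\langle m\rangle\asymp\langle m_*\rangle$, where $m_*$ is the value at a fixed point. Apply Lemma 2.2 with $V=1+\langle m_*\rangle/K_J$. The sum over $k$ for this piece is

$$\lesssim2^{-3jp/2}\langle m_*\rangle^{-2p}V^{1-2p}\le2^{-3jp/2}\langle m_*\rangle^{-2p}.$$

Since $2p>1$, (2.2) bounds the sum over $\ell$ by $C2^{-3jp/2}$. There are $O(2^j)$ pieces in all.

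*Proof of (2.10).* Put $L=2^{n-j}$. Only boundedly many $J^*$ meet $I^*$, so we may fix $J$ and consider those $\ell$ for which it is transversal.

If $|m_J|\le L$, move the derivative in $w_I$ onto $\chi_J\Phi(z)$. This bounds the integral by $\int\langle z\rangle^{-20}d\nu$, where $\nu$ is supported in $I^*\cap J^*$ and $\|\nu\|\lesssim\alpha_I2^{-j}|m_J|L^{-2}$. Lemma 2.2 applies with $V=1$.

If $|m_J|>L$, use (2.5) with $G=\chi_Jw_I$ instead. Now $V=|m_J|/L$ and

$$\|\nu\|\lesssim\alpha_I|m_J|^{-1}\big(L2^{-n}+|m_J|^{-1}K_J2^{-j}\big)\lesssim\alpha_I2^{-j}|m_J|^{-1}.$$

In the two cases, the sum over $k$ is at most $C(\alpha_I2^{-3j/2})^p$ times

$$|m_J|^{-p}L^{-2p}\qquad\text{and}\qquad|m_J|^{1-4p}L^{p-1},$$

respectively. Sum over $\ell$, using (2.2), $|m_J|\le2^{j+1}$ and $\frac12<p<1$. The result is

$$\lesssim(\alpha_I2^{-3j/2})^pL^{1-3p}\min(1,2^j/L)^{1-p},$$

which is (2.10). □

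**Proof of Theorem 1.5.** Put $\beta(x)=\min(x^{1/10},x^{-1/5})$. Then $\sum_{j\in\mathbb Z}\beta(2^jx)\lesssim1$ uniformly in $x>0$. If a sequence satisfies $\sum|a_\mu|^p\lesssim Y^{1-3p/2}$ for both $p_0$ and $p_1$, then $S_\epsilon(a)\lesssim X\beta(Y/X)$.

The coarse coefficients decay rapidly in $k$, so they contribute $O(X\beta(1/X))$. By (2.8) and (2.9), the contributions of $b$ and $r$ at scale $j$ are

$$O\big(\delta_jX\beta(2^{4j}/X)\big)\qquad\text{and}\qquad O\big(X\beta(2^j/X)\big). \tag{2.11}$$

All these terms sum to $O(X)$.

To estimate $e$, fix $I\in\mathcal I_n$ with $\alpha_I>0$, and sum over $j<n$ using (2.10). There are three cases.

- If $X^{2/3}\le2^n\le X$, use both exponents. Scale $j$ contributes $\lesssim X2^{-n}\alpha_I^{2/3}\beta(2^{2n-j}\alpha_I^{-2/3}/X)$, so the sum is $\lesssim X2^{-n}\alpha_I^{2/3}$.
- If $2^n>X$, use $p_1$. The sum is $\lesssim X2^{-n}\alpha_I^{p_1}(X2^{-n})^{1/5}$.
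- If $2^n<X^{2/3}$, use $p_0$. The bounds decrease geometrically on both sides of $j=n/2$, so the sum is $\lesssim X2^{-n}\alpha_I^{p_0}(2^{3n/2}/X)^{1/10}$.

By subadditivity and (2.6),

$$\frac{S_\epsilon(e)}X\lesssim\Lambda(X)-1+\sum_{2^n>X}\Big(\frac X{2^n}\Big)^{1/5}\|\Delta_n\omega\|_{p_1}^{p_1}+\sum_{2^n<X^{2/3}}\Big(\frac{2^{3n/2}}X\Big)^{1/10}\|\Delta_n\omega\|_{p_0}^{p_0}, \tag{2.12}$$

where $n\ge1$. Both series are $O(1)$. □

### 2.2. Proof of Theorem 1.6

We bound separately the contributions of the jump and of the curvature.

**Lemma 2.4.** *Under the assumptions of Theorem 1.6, $S_\epsilon(c)\gtrsim X$.*

**Proof.** The function $f$ is bounded and of bounded variation, so $\|f(\cdot+y)-f\|_2^2\lesssim|y|$. Taking $|y|=1/(4r)$ along each axis gives $\int_{|\xi|\le r}|\xi|^2|\hat f|^2\lesssim r$.

There is an arc of length $\gtrsim1$ on which $|g|\ge1/(2A)$. It has a subarc of length $\gtrsim1$ and total curvature at most $\frac1{10}$, which is a graph of small slope over some line. By (1.3), a disc of radius $\gtrsim1$ about the midpoint of this subarc meets no other part of the edge. If $y$ is normal to that line and $|y|$ is below a small constant, then $\|f(\cdot+y)-f\|_2^2\gtrsim|y|$. By Plancherel's theorem,

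$$|y|\lesssim|y|^2r+\int_{|\xi|>r}|\hat f|^2.$$

Taking $|y|$ to be a small multiple of $1/r$ gives $\int_{|\xi|>r}|\hat f|^2\gtrsim1/r$ for $r\ge1$.

Finally, $|c_\mu|\le\|f\|_\infty\|\psi_\mu\|_1\lesssim2^{-3j/2}$. So there is $j_1$ with $2^{j_1}\asymp X$ such that $|c_\mu|\le\epsilon$ whenever $j\ge j_1$. By (1.4),

$$S_\epsilon(c)\ge X^3\sum_{j\ge j_1}|c_\mu|^2\ge X^3\int_{|\xi|>C4^{j_1}}|\hat f|^2\gtrsim X.\qquad\square$$

**Proposition 2.5.** *For $f\in\mathcal K(A)$ and $X\ge1$, there is a separated family of at least $X(C^{-1}\Lambda(X)-C)$ molecules $T$ with $|\langle f,T\rangle|\gtrsim X^{-3/2}$.*

**Proof.** We construct molecules whose restrictions to the edge approximate the kernel of $\Delta_n$.

*Choice of arcs.* For $X^{2/3}\le2^n\le X$, put $\lambda_n=\min(X2^{-n},2^nX^{-2/3})$. For $I\in\mathcal I_n$, choose $s_I\in I$ with $|\Delta_n\omega(s_I)|=a_I$, and a parameter $t_I$ over $s_I$. Define

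$$\mathcal M_I=\sup_{r\ge2^{-n}}r^{-1}(ds+|\kappa|)([s_I-r,s_I+r]).$$

Then $\mathcal M_I\ge1$ and $a_I\lesssim\mathcal M_I$. Let $\lambda_*$ be a large constant. Call $I$ *good* if

$$\lambda_n\ge\lambda_*,\qquad\mathcal M_I\le\lambda_n^{1/4},\qquad a_I\ge\lambda_n^{-1/4}.$$

By the Hardy–Littlewood maximal inequality, the arcs of $\mathcal I_n$ that violate the second condition have total length $O(\lambda_n^{-1/4})$. By Hölder's inequality and (2.6) with $p=1$, they contribute $O(\lambda_n^{-1/12})$ to $2^{-n}\sum_Ia_I^{2/3}$. Those that violate the third condition contribute at most $\lambda_n^{-1/6}$. These bounds sum to $O(1)$ over $n$, and only boundedly many $n$ violate the first condition. Hence

$$\sum_{I\text{ good}}2^{-n}a_I^{2/3}\ge C^{-1}\Lambda(X)-C. \tag{2.13}$$

*Choice of molecules.* For a good $I$, let $L=L_I$ be the power of two with

$$L\le X2^{-n}a_I^{2/3}<2L,$$

and define $j$ by $2^j=2^n/L$. Then $L\ge\frac12\lambda_n^{5/6}$ and $L2^{-j}=L^22^{-n}\lesssim\lambda_n^{-8/3}$. By taking $\lambda_*$ large, we can therefore make

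$$L2^{-j},\qquad\mathcal M_I^2/L,\qquad\mathcal M_I/(La_I) \tag{2.14}$$

smaller than any prescribed constant.

Suppose that $|\sin\vartheta(t_I)|\ge|\cos\vartheta(t_I)|$; otherwise use the other cone. The numbers $m_\ell(t_I)$ form an arithmetic progression with step at most one. Its range spans zero, and one endpoint has modulus at least $2^j$. So at least $L$ values of $\ell$ satisfy $L\le|m_0|\le2L$, where $m_0=m_\ell(t_I)$.

Fix $\zeta$ with $\hat\zeta\in C_0^\infty([-1,1])$ and $\zeta(0)=1$. For each of these $\ell$, take the molecule $T$ with center $\gamma(s_I)$ and

$$\Phi(z)=\varphi(Lz_1/m_0)\,\zeta(z_2).$$

The total number of molecules is at least $\sum L_I$. By (2.13), this is as large as claimed.

*Size of the coefficients.* Put $\sigma=2^n(s-s_I)$. By (2.14), the region $|\sigma|\le L^{3/2}$ lies within one period. There, (2.1) and (2.14) give

$$|m-m_0|\le2\mathcal M_I\langle\sigma\rangle/L\le L/2.$$

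Since $Lz_1/m_0=\int_0^\sigma(m/m_0)\,d\sigma$, it follows that

$$|Lz_1/m_0-\sigma|\le\min\big(|\sigma|/2,\ 2\mathcal M_I\langle\sigma\rangle^2L^{-2}\big),\qquad|z_2|\le|\sigma|/L. \tag{2.15}$$

Consequently, in this region,

$$\big|\rho(m)^2\Phi(z)-m_0^{-2}\varphi(\sigma)\big|+\langle m\rangle^{-3}\langle z\rangle^{-20}\lesssim L^{-3}\langle\sigma\rangle^{-2}. \tag{2.16}$$

On the rest of the period centered at $s_I$, (1.2) and (1.3) give

$$|z|\gtrsim|\sigma|/L\ge|\sigma|^{1/3}\ge L^{1/2}, \tag{2.17}$$

so (2.16) holds there too. Outside this period, $|\varphi(\sigma)|$ satisfies the same bound.

We also have $\int\langle\sigma\rangle^{-2}dt\lesssim\mathcal M_I2^{-n}$ and $|b(T)|\lesssim2^{-11j/2}\le2^{-j/2}2^{-n}L^{-3}$. Proposition 2.1 now yields

$$\langle f,T\rangle=-2^{-j/2}2^{-n}m_0^{-2}\big(\Delta_n\omega(s_I)+O(\mathcal M_I/L)\big).$$

By (2.14), the error in the parentheses is at most $a_I/2$. Thus

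$$|\langle f,T\rangle|\gtrsim(2^nL)^{-3/2}a_I\ge X^{-3/2}.$$

*Separation.* Suppose that $I\in\mathcal I_n$ and $I'\in\mathcal I_{n'}$ give molecules with the same $(d,j,\ell)$, and that $|M(\gamma(s_{I'})-\gamma(s_I))|\le2$. By (2.17), $s_{I'}$ lies in the region $|\sigma|\le L^{3/2}$ belonging to $I$. Hence $L_{I'}\asymp|m_\ell(t_{I'})|\asymp L_I$, so $|n-n'|\lesssim1$. By (2.15), $|s_{I'}-s_I|\lesssim2^{-n}$. For a given $I$, only boundedly many $I'$ have both properties. □

**Proof of Theorem 1.6.** Lemma 1.7 and Proposition 2.5 give $X\Lambda(X)\lesssim S_\epsilon(c)+X$. Lemma 2.4 absorbs the last term. □

### 2.3. Proof of Theorem 1.4

In this section $J$ is a large integer, and constants may depend on $f$. At fine scales the edge resembles a parabola. The first lemma describes the position of this parabola relative to the shearlet lattice.

**Lemma 2.6.** *Let $E\in C^2(U)$, where $U$ is a compact interval, and suppose that $E''$ is irrational almost everywhere. Put $u_n=4^JE(n2^{-J})$ and $v_n=2^JE'(n2^{-J})$. For every continuous $Z$ on $U\times(\mathbb R/\mathbb Z)^2$,*

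$$\lim_{J\to\infty}2^{-J}\sum_{n2^{-J}\in U}Z(n2^{-J},u_n,v_n)=\int_U\int_{[0,1]^2}Z.$$

**Proof.** By approximation, it suffices to show that $2^{-J}\sum_ne^{2\pi i(h_1u_n+h_2v_n)}\to0$ over each subinterval, for $(h_1,h_2)\in\mathbb Z^2\setminus\{0\}$. For fixed $r$ and $q=E''(n2^{-J})$, uniformly in $n$,

$$u_{n+r}=u_n+rv_n+qr^2/2+o(1),\qquad v_{n+r}=v_n+qr+o(1).$$

Average the sum over the shifts $0\le r<K$. The upper limit of its modulus is then at most $\int_UW_K(E'')$, where

$$W_K(q)=\sup_v\Big|\frac1K\sum_{0\le r<K}e^{2\pi i(h_1(rv+qr^2/2)+h_2qr)}\Big|$$

is continuous and at most one.

For irrational $q$, $W_K(q)\to0$ as $K\to\infty$. If $h_1=0$, this follows by summing a geometric series. Otherwise it follows from Weyl's differencing argument [15], which is uniform in the linear coefficient. Dominated convergence completes the proof. □

**Proposition 2.7.** *Assume the hypotheses of Theorem 1.4. Let $H:\mathbb C\to\mathbb C$ be continuous and zero near the origin, and put $H_\mu=H(2^{3J/2}c_\mu)$. For fixed $K$, the quantity*

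$$2^{-J}\Big\|\sum_{\mu:\,J\le j\le J+K}H_\mu\psi_\mu\Big\|_2^2 \tag{2.18}$$

*converges as $J\to\infty$. If $H$ is radial, then*

$$2^{-J}\sum_{\mu:\,j=J}H_\mu\longrightarrow\int_{\mathbb T}\int_{\mathbb R^2}H\big(gF_q(u,v)\big)\,du\,dv\,\max(|\gamma_1'|,|\gamma_2'|)\,ds. \tag{2.19}$$

**Proof.** Constants may now depend on $H$ and $K$ as well. Call $\mu$ *active* if $J\le j\le J+K$ and $H_\mu\ne0$. These $H_\mu$ are bounded.

*Localization.* Since $dt\asymp ds$, Proposition 2.1 gives

$$2^{3j/2}|c_\mu|\lesssim2^{-4j}+2^j\int\langle m\rangle^{-2}\langle z\rangle^{-20}ds.$$

On the other hand, $2^j\int\langle z\rangle^{-2}ds\lesssim1$ by (1.2) and (1.3). For large $J$, we can therefore attach each active index to a point $s$ with $|m(s)|+|z(s)|\lesssim1$. By (2.1) and (2.2), only $O(\delta2^J)$ indices are attached to an arc of length $\delta\ge2^{-J}$.

Expand the squared norm in (2.18) as $\sum H_\mu\overline{H_{\mu'}}\langle\psi_\mu,\psi_{\mu'}\rangle$. By (1.5), each active index contributes $O(1)$. The pairs with $|x_\mu-x_{\mu'}|>2^{-J}/\delta$ contribute $O(\delta2^J)$ in total.

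The closed set $\{|\gamma_1'|=|\gamma_2'|\}$ has measure zero, because $q=0$ almost everywhere on it. Cover it by finitely many open arcs of total length less than $\delta$, and discard the indices attached to them. Up to $O(\delta)$, the expressions in (2.18) and (2.19) split over the remaining disjoint closed arcs.

It thus suffices to consider one arc $x_1=E(x_2)$, $x_2\in U$, with $\max|E'|<1$. In (2.18) we keep only the pairs whose centers have second coordinates within $2^{-J}/\delta$. On this arc, for large $J$, the condition $|m(s)|\lesssim1$ forces $d=1$ and $|\ell|\le2^j-3$. So the active shearlets have generator $\psi$.

*Rescaling.* Group the terms according to $n=\lfloor2^J(x_\mu)_2\rfloor$. In the $n$-th group, substitute

$$x=\big(4^{-J}(y_1+\lfloor u_n\rfloor+\lfloor v_n\rfloor y_2),\ 2^{-J}(y_2+n)\big).$$

After $L^2$ normalization, the active shearlets become members of the fixed system

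$$\mathcal A=\{2^{3r/2}\psi(M^1_{r,\ell}y-k):0\le r\le K,\ \ell\in\mathbb Z,\ k\in\mathbb Z^2\}.$$

The numbers $2^{3J/2}c_\mu$ become the coefficients of $f(x(y))$ in this system. Since $|m(s)|+|z(s)|\lesssim1$, the terms retained in the group involve only a fixed finite subset of $\mathcal A$.

Let $u,v$ be the fractional parts of $u_n,v_n$. Evaluate $g$ and $q$ at the edge point of height $n2^{-J}$. Up to an additive constant, $f(x(y))$ differs from

$$\pm g\,\chi_{\{y_1<u+vy_2+qy_2^2/2\}} \tag{2.20}$$

by a bounded function that tends to zero in $L^1_{\rm loc}$, uniformly in $n$. The sign is fixed along the arc, and constants have zero coefficients.

Let $Z(g,q,u,v)$ be the sum of the same form as our group, computed from the coefficients of (2.20) in $\mathcal A$. This sum is locally finite. Indeed, these coefficients are multiples of values of

$$F_q(u,v)=\int\partial_1^{-1}\bar\psi(u+vy+qy^2/2,\ y)\,dy,$$

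which tends to zero as $(u,v)\to\infty$, locally uniformly in $q$. So $Z$ is continuous. Apart from boundedly many groups at the ends of the arc, the $n$-th group equals $Z(g,q,u,v)+o(1)$, uniformly in $n$.

The maps $y_1\mapsto y_1+1$ and $y_1\mapsto y_1+y_2$ permute $\mathcal A$, preserving scales and the second coordinates of centers. Hence $Z$ is $\mathbb Z^2$-periodic in $(u,v)$. Lemma 2.6 gives convergence on the arc, and letting $\delta\to0$ gives convergence of the full expressions.

In the case of (2.19), $Z=\sum_{k_1,\ell\in\mathbb Z}H(gF_q(u-k_1,v+\ell))$. Its integral over $[0,1]^2$ is the stated integral over $\mathbb R^2$. □

**Proof of Theorem 1.4.** Since $\omega$ is continuous, $\|\Delta_n\omega\|_\infty\to0$. Together with $\Lambda\to1$, this makes (2.12) tend to zero. The coarse terms and $b$ also contribute $o(X)$. Let $c^{(K)}$ consist of the coarse coefficients and those with $|j-\log_2X|>K$. By (2.11),

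$$\limsup_{X\to\infty}X^{-1}S_{X^{-3/2}}(c^{(K)})\lesssim2^{-K/10}. \tag{2.21}$$

*The coefficients.* The function $F_q$ is real analytic in $u$ and vanishes at infinity. So the positive level sets of $|F_q|$ have measure zero, and $D$ is finite and continuous on $(0,\infty)$. Approximating an indicator function in (2.19), we obtain

$$2^{-j}\#\{\mu\text{ at scale }j:|c_\mu|>\lambda2^{-3j/2}\}\to D(\lambda).$$

By (1.4) and (2.21), the series for $R_0$ converges locally uniformly, and

$$2^{-J}R(\lambda2^{-3J/2})\to R_0(\lambda). \tag{2.22}$$

Thus $R_0$ is continuous. By monotonicity, the convergence in (2.22) is locally uniform.

By (1.7), $R_0>0$. A continuous function on $\mathbb R^2$ that vanishes at infinity takes all moduli between zero and its maximum. Hence $D(\lambda')>D(\lambda)$ whenever $\lambda'<\lambda$ and $D(\lambda)>0$, and so $R_0$ is strictly decreasing. Finally, $R_0(2^{-3/2}\lambda)=2R_0(\lambda)$. These facts and (2.22) prove the assertions about $R$ and $|c|_{(N)}$.

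*The error.* Put

$$\mathcal E_J(\lambda)=2^J\Big\|\sum_{|c_\mu|\le\lambda2^{-3J/2}}c_\mu\psi_\mu\Big\|_2.$$

We modify the coefficients in two ways. First, discard the coarse terms and the scales with $|j-J|>K$. Second, replace the function $w\chi_{\{|w|\le\lambda\}}$ of $w=2^{3J/2}c_\mu$ by a continuous $H$ that vanishes near zero. We take $|H(w)|\le|w|$, and make no change unless $|w|<\delta$ or $\lambda<|w|<\lambda+\delta$.

By Theorem 1.5, (2.21) and (2.22), the squared $\ell^2$ norm of the change, multiplied by $4^J$, has upper limit at most

$$C_\lambda\big(2^{-K/10}+\delta^{4/3}+R_0(\lambda)-R_0(\lambda+\delta)\big).$$

This can be made arbitrarily small. The modified expression converges by Proposition 2.7, applied with base scale $J-K$. Since synthesis is a contraction, $\mathcal E_J(\lambda)$ converges to a limit $\mathcal E(\lambda)$.

For $\lambda<\lambda'$ we have

$$|\mathcal E_J(\lambda)-\mathcal E_J(\lambda')|^2\le\lambda'^2\,2^{-J}\big(R(\lambda2^{-3J/2})-R(\lambda'2^{-3J/2})\big).$$

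So $\mathcal E$ is continuous and the convergence is locally uniform. By definition, $\mathcal E(2^{-3/2}\lambda)=\mathcal E(\lambda)/2$.

Write $N=x2^J$ with $1\le x\le2$, and put $\lambda=R_0^{-1}(x)$. By (2.22), the $N$ largest coefficients and those exceeding $\lambda2^{-3J/2}$ differ in $o(2^J)$ entries, each of size $O(2^{-3J/2})$. Hence

$$N^2\|f-f_N^S\|_2^2=x^2\,\mathcal E(R_0^{-1}(x))^2+o(1).$$

The main term is continuous and invariant under $x\mapsto2x$, and we call it $Q(\log_2x)$. It is positive by Theorem 1.2. □

### 2.4. Additional remarks

- The proof of Theorem 1.5 does not use the normalization by $W$. So the upper bound in Theorem 1.1 also holds for the unmodified coefficients considered in [5, Theorem 1.1].

- The quantity $\Lambda_f$ depends only on the jump and the curvature as functions of arclength. Within the class of Theorem 1.2, the order of the error is therefore unaffected by rigid motions, and by changes of $f_0$ and $f_1$ that preserve the jump.

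- The lower bound in Theorem 1.2 concerns selections of terms from the Parseval expansion. We make no claim about combinations of $N$ shearlets with freely chosen coefficients.

- Theorem 1.4 does not cover edges containing a straight segment, although Theorems 1.1 and 1.2 do. We have not determined when $P$ and $Q$ are constant.

## Appendix A. Construction of edges with a prescribed rate

We prove Corollary 1.3(iii) using complex Riesz products, a classical device for constructing bounded functions with prescribed lacunary coefficients [16]. Let $\mathbb T=\mathbb R/\mathbb Z$ and

$$\kappa(s)=2\pi+\eta\sum_{r=1,2,4,\dots}r^{(\alpha-2)/2}\operatorname{Im}\prod_{r\le n<2r}\big(1+ir^{-1/2}\cos(2\pi8^ns)\big).$$

All partial products have modulus at most $e^{1/2}$. Since $\alpha<2$, the series converges uniformly. For small $\eta>0$, the function $\kappa$ is continuous and positive.

Telescoping the products gives $\kappa=2\pi+\sum_{n\ge1}P_n$, where

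$$P_n(s)=\eta\,r^{(\alpha-3)/2}\cos(2\pi8^ns)\operatorname{Re}\prod_{r\le n'<n}\big(1+ir^{-1/2}\cos(2\pi8^{n'}s)\big),\qquad r\le n<2r.$$

The last product has mean one and degree less than $8^n/7$. Thus the spectrum of $P_n$ lies in $\{\frac678^n\le|\xi|\le\frac878^n\}$, and

$$\|P_n\|_\infty\lesssim n^{(\alpha-3)/2}\asymp\int_0^1P_n(s)\cos(2\pi8^ns)\,ds,$$

with constants depending on $\alpha$ and $\eta$. It follows that $\int|P_n|^{2/3}\asymp n^{\alpha/3-1}$.

The function $\kappa$ has period $\frac12$, and its integral over this period is $\pi$. The curve with curvature $\kappa$ therefore satisfies $\gamma'(s+\frac12)=-\gamma'(s)$, so it closes. It has positive curvature and total curvature $2\pi$, and hence bounds a convex set $B$ with $C^2$ boundary. Since its length is one, we can place $\overline B$ inside the open unit square. A small multiple of $\chi_B$ then satisfies the hypotheses of Theorem 1.2 for some $A$, with constant jump.

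Each of $\Delta_{3n-1}\kappa$, $\Delta_{3n}\kappa$ and $\Delta_{3n+1}\kappa$ is $O(\|P_n\|_\infty)$, and their sum is $P_n$. The corresponding three terms of $\Lambda_f$ thus add up to $\asymp n^{\alpha/3-1}$. Summing over the window gives $\Lambda_f(N)\asymp(\log N)^{\alpha/3}$, and Theorem 1.2 completes the proof. □
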